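# A Fundamental Lemma for Randomly Excited Time-Varying Systems: Certified Subspace Tracking Below Bandwidth One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what a single trajectory reveals about a linear time-varying system. The system is a deterministic sequence of subspaces, each a graph over a fixed set of free variables, and one sample with bounded error arrives per time step. The samples may be correlated. We require the free variables to have exponential tails and to satisfy a conditional small-ball condition. The bandwidth of a model is the total measure of the spectra of the coefficients in one equation, maximized over its equations, where the full frequency range has measure one. We prove that, almost surely, every bounded model of bandwidth below one that fits the noise-free past coincides with the true system on that past. The spectra need not be known, and the true system may vary arbitrarily fast. For prescribed spectra of total measure below one and finite noisy data, the misfit of a bounded model controls its distance to the true subspace. Consequently, least squares tracks every system in such a model class with no bias due to drift. The threshold is sharp: above one, no input makes a finite record determine every system in the class.

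## I. Introduction

The fundamental lemma of Willems et al. [1] shows that one sufficiently exciting trajectory determines a controllable linear time-invariant system. For a linear time-varying (LTV) system, each subspace of finite-horizon trajectories is sampled only once. Exact data-driven representations have therefore relied on additional information, such as repeated experiments [2] or a measured scheduling signal [3].

Sasfi, Padoan, Markovsky, and Dörfler [4] cast the single-trajectory problem as tracking on the Grassmann manifold. Their GREAT algorithm keeps its estimate in a tube around the true subspace, given a good initialization and small bounds on noise and drift. Later variants address robustness [5] and unknown dimension [6]. The guaranteed radius in [4] depends on the assumed drift bound, and it remains positive for exact data whenever the subspace moves. This leaves two questions. How fast can a system vary and still be determined by its trajectory? Can the data certify an estimate without an assumption on the drift?

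Channel measurement suggests an answer to the first question. Kailath [7] and Bello [8] argued that a channel is identifiable when its delay–Doppler support has area below one. Proofs for compact supports were given in [9], [10], using designed impulse trains. For unknown supports, Heckel and Bölcskei [11] identify all operators up to area one half, and almost all operators below area one. These results do not cover recursive systems, whose delay spread is generally infinite. The regressors of such a system contain past outputs, which depend on the unknown coefficients and cannot be prescribed.

Basis-function and kernel estimators for time-varying recursions are well established [12], [13], and the estimator used below is of this type. Our excitation condition is related to the conditional richness condition of [14] and the martingale small-ball condition of [15]. The new step is a comparison of determinants. It shows that correlated samples are almost as informative as a freely designed sampling pattern, with no loss in the sampling rate.

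Our results hold for subspaces that are graphs over fixed free variables, under the small-ball and tail conditions of Assumption 2.

1. **Certification.** In a bounded model class of bandwidth below one, the observed misfit bounds the distance to the true subspace (Theorem 1). The true system need not belong to the class.
2. **A fundamental lemma.** Almost surely, the only bounded model of bandwidth below one that can explain the noise-free past is the true one (Corollary 1).
3. **Tracking without drift bias.** For systems in the class and exact data, the expected error of least squares decays exponentially in the window length. Its dependence on noise and model mismatch is Hölder in real time and linear with a delay (Theorem 2).
4. **Sharpness.** Identifiability fails for every choice of spectra of total measure above one (Theorem 3).

These guarantees are probabilistic and use a choice of free variables, whereas those of [4] are deterministic and coordinate-free. We determine the threshold exactly, but do not optimize the constants.

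Section II collects preliminaries, and Section III states the problem. Section IV contains the results, Section V gives two examples, and Section VI concludes. The longer proofs are in the Appendix.

## II. Preliminaries

### A. Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix. For a sequence on $\mathbb Z$, we write $\|x\|_\infty=\sup_t\|x_t\|$ and $\|x\|_2^2=\sum_t\|x_t\|^2$. Time intervals consist of integers, and $\operatorname{sinc}x=(\sin x)/x$. For a subset $E$ of the circle $\mathbb R/2\pi\mathbb Z$, $|E|$ is its Lebesgue measure divided by $2\pi$, and $E^\rho$ is its closed $\rho$-neighborhood. Cardinality is denoted by $\#$.

### B. Subspaces

The chordal distance between $d$-dimensional subspaces of $\mathbb R^n$ is $d_2(\mathbf U,\mathbf V)=\|P_{\mathbf V}^\perp P_{\mathbf U}\|\le\sqrt d$. For $\Theta\in\mathbb R^{(n-d)\times d}$, let
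$$\mathbf G(\Theta)=\{(\varphi,\Theta\varphi):\varphi\in\mathbb R^d\}.$$
The distance between $\mathbf G(\Theta)$ and $\mathbf G(\Theta')$ equals $\|(I+\Theta'\Theta'^\top)^{-1/2}(\Theta-\Theta')(I+\Theta^\top\Theta)^{-1/2}\|$. Hence
$$\frac{\|\Theta-\Theta'\|}{\sqrt{(1+\|\Theta\|^2)(1+\|\Theta'\|^2)}}\le d_2(\mathbf G(\Theta),\mathbf G(\Theta'))\le\|\Theta-\Theta'\|.\tag{1}$$

### C. Spectra and bandwidth

The *spectrum* of a bounded scalar sequence $x$ is the support of its distributional Fourier transform. Thus $\sum_sx_s\overline{g_s}=0$ whenever $\sum_sg_se^{-\mathrm i\omega s}$ is smooth and has support disjoint from the spectrum.

Two facts follow from the definition. First, the sequences with a given bound and with spectrum in a given closed set form a compact set under pointwise convergence. Second, multiplication by an average of the modulations $e^{\mathrm i\omega s}$, $|\omega|\le\rho$, enlarges a spectrum by at most $\rho$. An example of such a multiplier is $\operatorname{sinc}(\rho s/m)^m$, for $m\in\mathbb N$.

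A *profile* is a tuple $S=(S_1,\dots,S_d)$ of closed symmetric subsets of the circle. We set
$$\beta(S)=\sum_{i=1}^d|S_i|,\qquad S^\rho=(S_1^\rho,\dots,S_d^\rho).$$
A bounded sequence in $\mathbb R^d$ *has profile* $S$ if its $i$-th component has spectrum in $S_i$ for every $i$. A matrix sequence has profile $S$ if each of its rows does. Our model classes are
$$\mathcal M(S,M)=\{\hat\Theta:\mathbb Z\to\mathbb R^{(n-d)\times d}\ \mid\ \hat\Theta\text{ has profile }S,\ \|\hat\Theta\|_\infty\le M\}.$$
The *bandwidth* of a bounded matrix sequence is the maximum, over its rows, of the sum of the measures of the spectra of the entries in that row.

## III. Problem setup

### A. Problem formulation

At each time $t\in\mathbb Z$, we receive one sample from an unknown subspace $\mathbf U_t$.

**Assumption 1.** We have $\mathbf U_t=\mathbf G(\Theta_t)$ for a deterministic sequence $\Theta$. The samples are
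$$u_t=(\tilde\varphi_t,\tilde\xi_t)=(\varphi_t,\Theta_t\varphi_t)+e_t,\qquad\|e_t\|\le\epsilon\le1.$$

The errors may depend on the entire trajectory. No relation between $\Theta_t$ and $\Theta_{t+1}$ is assumed.

**Assumption 2.** The process $\varphi$ is adapted to a filtration $(\mathcal F_t)$. There are $h\in\mathbb N$ and $\alpha,\kappa,\bar\sigma>0$ such that
$$\mathbb P(|a^\top\varphi_t|\le r\mid\mathcal F_{t-h})\le\kappa r^\alpha,\qquad\mathbb E\,e^{\|\varphi_t\|/\bar\sigma}\le2$$
for all $t$, all $r>0$, and all $\mathcal F_{t-h}$-measurable unit vectors $a$.

The lag $h$ allows consecutive samples to overlap, as the columns of a Hankel matrix do.

On a finite window $I$, define the observable *misfit* of a model and the nominal *residual* of a matrix sequence $\delta$ by
$$\operatorname{mis}_I(\hat\Theta)=\max_{s\in I}\frac{\|\tilde\xi_s-\hat\Theta_s\tilde\varphi_s\|}{1+\|\tilde\varphi_s\|},\qquad r_I(\delta)=\max_{s\in I}\frac{\|\delta_s\varphi_s\|}{1+\|\varphi_s\|}.$$
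If $\|\hat\Theta\|_\infty\le M$, the triangle inequality gives
$$r_I(\Theta-\hat\Theta)\le2\operatorname{mis}_I(\hat\Theta)+(1+M)\epsilon.\tag{2}$$

**Problem 1.** Determine the profiles $S$ for which

- a small misfit **certifies** that a model in $\mathcal M(S,M)$ is close to $\mathbf U_t$, whatever the true variation, and
- every system in $\mathcal M(S,M)$ can be tracked **without drift bias**, meaning that the error tends to zero with increasing window length when $\epsilon=0$.

### B. Motivating application: online system identification

Consider a system with bounded matrices,
$$x_{t+1}=A_tx_t+B_tv_t,\qquad y_t=C_tx_t+D_tv_t.$$
As in [4], let $\mathbf U_t$ be its restricted behavior, the set of input–output trajectories on $[t-L,t]$. Assumption 1 asks that a fixed selection $\varphi_t$ of $d$ coordinates parametrize this subspace. For an ARX system of lag $L$, $\varphi_t$ is the window with $y_t$ removed, and $\Theta_t$ contains the ARX coefficients.

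For $h>L$, we can write $\varphi_t=O_tx_{t-h+1}+R_tv_{[t-h+1,t]}$ with deterministic matrices $O_t,R_t$. We impose the reachability condition
$$R_tR_t^\top\succeq\underline\sigma^2I\quad\text{for all }t,\text{ with some }\underline\sigma>0.\tag{3}$$
It holds for some $h$ if the system is uniformly reachable and the map $(x_{t-L},v_{[t-L,t]})\mapsto\varphi_t$ has a uniformly bounded inverse.

**Lemma 1 (Admissible experiments).** Under (3), Assumption 2 holds with $\alpha=1$ in either of the following cases.

1. The system is uniformly exponentially stable and is driven from time $-\infty$ by independent standard Gaussian inputs.
2. The states and inputs are bounded by a constant, $(x_{t+1},v_t)$ is $\mathcal F_t$-measurable, and $v_t$ has a uniformly bounded conditional density given $\mathcal F_{t-1}$.

*Proof.* In case 1, use the filtration of the inputs. Given $\mathcal F_{t-h}$, the event $|a^\top\varphi_t|\le r$ confines $v_{[t-h+1,t]}$ to a slab of width at most $2r/\underline\sigma$. This input block is standard Gaussian in case 1, and has bounded density on a bounded set in case 2. The slab therefore has probability $O(r)$. Finally, $\varphi_t$ is either centered Gaussian with bounded covariance, or bounded. ∎

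Case 2 includes nonlinear and adaptive causal feedback with independent uniform dither, provided that the signals remain bounded.

## IV. Subspace tracking below the critical bandwidth

In Sections IV-A to IV-C, we fix $M>0$ and a profile with $\beta(S)<1$. The positive constants $C,c$ may change between occurrences. They depend only on $n,S,M$ and the constants in Assumption 2.

### A. Decoupling correlated samples

Choose $\rho\in(0,1)$ and an even integer $q$. Divide the circle into closed arcs $J_a=[2\pi a/q,2\pi(a+1)/q]$, $0\le a<q$, and let $\mathcal A_i$ index the arcs that meet $S_i^{2\rho}$. These arcs lie in $S_i^{2\rho+2\pi/q}$. Since $S_i$ is closed, we can fix $\rho$ small and $q$ large so that
$$\sum_i\#\mathcal A_i<q.\tag{4}$$
In particular, $\beta(S^{2\rho})<1$.

Let $N$ be a sufficiently large multiple of $q$, and let $I$ consist of $N$ consecutive times. Put $\zeta_s=e^{2\pi\mathrm is/N}$. For $f\in(\mathbb C^d)^I$, define
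$$\hat f_i(k)=N^{-1/2}\sum_{s\in I}f_{s,i}\zeta_s^{-k},\qquad k\in\mathbb Z/N\mathbb Z.$$
Let $W$ be the operator that multiplies $\hat f_i(k)$ by
$$w_i(k)=\exp\Big(-\frac N{2\pi}\min\big\{\rho,\ (2\rho-\operatorname{dist}(2\pi k/N,S_i))_+\big\}\Big).$$
The weights equal $e^{-\rho N/2\pi}$ on $S_i^\rho$ and one outside $S_i^{2\rho}$. Adjacent weights differ by a factor of at most $e$.

For real regressors $\psi=(\psi_s)_{s\in I}$, define the positive definite matrix
$$Q(\psi)=W+\operatorname{blockdiag}(\psi_s\psi_s^\top)_{s\in I}.$$
A nearly band-limited sequence that nearly annihilates the regressors produces a small eigenvalue of $Q(\psi)$. The following property, valid for all regressors, is the main tool for excluding such eigenvalues.

**Lemma 2 (Decoupling).** Let $\Sigma=Q(\psi)^{-1}$, with diagonal blocks $\Sigma_{ss}\in\mathbb C^{d\times d}$. If $g$ is supported on at most $m\le N$ times, then
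$$g^*\Sigma g\ge N^{-2m}\sum_sg_s^*\Sigma_{ss}g_s.$$

*Proof.* Write $|g|_\Sigma=(g^*\Sigma g)^{1/2}$ and $(Dg)_s=\zeta_sg_s$. The unitary matrix $D$ shifts frequencies by one and commutes with the block-diagonal part of $Q$. Thus $D^*QD\succeq e^{-1}Q$, and so $|Dg|_\Sigma\le2|g|_\Sigma$.

Let $Y$ be the support of $g$. The restriction of $g$ to one time $s\in Y$ is
$$\prod_{r\in Y\setminus\{s\}}\frac{D-\zeta_r}{\zeta_s-\zeta_r}\,g.$$
Since $|\zeta_s-\zeta_r|\ge4/N$, each factor has norm at most $N$ with respect to $|\cdot|_\Sigma$. Hence $g_s^*\Sigma_{ss}g_s\le N^{2m-2}g^*\Sigma g$. Summing over $s$ proves the claim. ∎

Lemma 2 lets us replace the samples by designed ones, one at a time, while ignoring the $h-1$ preceding samples. Each replacement costs a polynomial factor in the determinant, together with a term controlled by Assumption 2.

**Lemma 3 (Excitation bound).** Under Assumption 2, with probability at least $1-Ce^{-cN}$,
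$$Q(\varphi)\succeq e^{-C\sqrt N\log N}I\qquad\text{and}\qquad\max_{s\in I}\|\varphi_s\|\le\bar\sigma N.$$

This lower bound is subexponential, while the error from localizing a band-limited sequence is exponentially small. The difference yields the following estimates.

**Lemma 4 (Sampling inequalities).** Let Assumption 2 hold, and fix $t$ and $T\ge\max\{2,h\}$. With probability at least $1-Ce^{-cT}$, every bounded sequence $\delta:\mathbb Z\to\mathbb R^{(n-d)\times d}$ with profile $S$ satisfies
$$\|\delta_t\|\le e^{C\sqrt T\log T}\,r_{[t-T,t+T]}(\delta)+Ce^{-cT}\|\delta\|_\infty,\tag{5}$$
$$\|\delta_t\|\le e^{CT}\,r_{[t-T,t-h]}(\delta)+Ce^{-cT}\|\delta\|_\infty.\tag{6}$$

### B. Uncertainty quantification without a drift bound

By (6), all models that fit the data up to time $t-h$ nearly agree at time $t$. The sample at time $t$ then tests their common prediction. This argument does not require the true system to be one of the models.

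**Theorem 1 (Certification).** Let Assumptions 1 and 2 hold, and let $\beta(S)<1$. There are $\theta\in(0,1)$ and $C$, depending only on $n,S,M,h,\alpha,\kappa,\bar\sigma$, with the following property. For each $t$, there is a random variable $K_t\ge0$ with $\mathbb EK_t\le C$ such that, almost surely,
$$d_2(\mathbf G(\hat\Theta_t),\mathbf U_t)\le K_t\big(\operatorname{mis}_{[t-T,t]}(\hat\Theta)+\epsilon+e^{-T}\big)^\theta\tag{7}$$
simultaneously for all $T\ge1$ and all $\hat\Theta\in\mathcal M(S,M)$.

At any given time, replacing $K_t$ by $C/\gamma$ gives a confidence ball of level $1-\gamma$. The model and the window may be chosen after seeing the data. If the class is unsuitable, the ball may be large, but its coverage is unaffected.

**Corollary 1 (Fundamental lemma).** Let Assumptions 1 and 2 hold with $\epsilon=0$. Almost surely, the following holds for every $t_0$ and every bounded sequence $\hat\Theta$ of bandwidth below one:
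$$u_t\in\mathbf G(\hat\Theta_t)\ \text{ for all }t\le t_0\quad\Longleftrightarrow\quad\mathbf U_t=\mathbf G(\hat\Theta_t)\ \text{ for all }t\le t_0.$$

*Proof.* The reverse implication is immediate. For the forward implication, treat the rows separately, so that $n=d+1$. There are countably many profiles made of finite unions of closed arcs with endpoints in $2\pi\mathbb Q$. Every bounded row of bandwidth below one has such a profile with $\beta(S)<1$. Almost surely, (7) holds for all these profiles, all integer bounds $M$, and all $t$. Let $T\to\infty$. ∎

Thus, if the true coefficients are bounded and have bandwidth below one, the past trajectory determines all past subspaces without knowledge of the spectra.

**Remark 1.** For a finite impulse response system, $\beta(S)$ is the area of the discrete delay–Doppler support. Corollary 1 holds for every fixed system and almost every excitation. It is therefore compatible with the threshold one half in [11], where one input must identify all systems simultaneously.

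### C. Tracking of time-varying subspaces

Let $\chi_s=\operatorname{sinc}(\rho s/2)^2$. Multiplication by $\chi_{s-t}$ makes a model square summable and preserves its value at time $t$.

**Algorithm 1 (Tapered least squares).**

*Input:* a time $t$, samples on a window $I$, a profile $S$, and a bound $M$.

1. Among real matrix sequences $F$ with profile $S^\rho$ and $\|F\|_2\le M\|\chi\|_2$, minimize
$$\sum_{s\in I}\frac{\|\chi_{s-t}\tilde\xi_s-F_s\tilde\varphi_s\|^2}{(1+\|\tilde\varphi_s\|)^2}.\tag{8}$$
2. Return $\hat{\mathbf U}_t=\mathbf G(F_t)$ for the minimizer of least norm.

**Remark 2.** This is a finite kernel regression. Define
$$a_s=\frac{\tilde\varphi_s}{1+\|\tilde\varphi_s\|},\qquad k_i(s)=\frac1{2\pi}\int_{S_i^\rho}\cos(\omega s)\,d\omega,$$
and set $\Gamma_{rs}=\sum_ik_i(r-s)a_{r,i}a_{s,i}$ and $H_{si}=k_i(t-s)a_{s,i}$. Let $\Xi$ have columns $\chi_{s-t}\tilde\xi_s/(1+\|\tilde\varphi_s\|)$. Then
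$$F_t=\Xi(\Gamma+\lambda I)^\dagger H,$$
where $\lambda\ge0$ is the smallest number with $\|\Xi(\Gamma+\lambda I)^\dagger\Gamma^{1/2}\|\le M\|\chi\|_2$. No initial estimate or noise level is needed. A direct implementation has cubic cost in the window length.

**Theorem 2 (Tracking).** Let Assumptions 1 and 2 hold, and let $\beta(S)<1$. Suppose that $\|\Theta-\Theta^\star\|_\infty\le\mu$ for some $\Theta^\star\in\mathcal M(S,M)$. Algorithm 1 satisfies the following bounds for all $t$ and $T\ge1$, with constants depending only on the quantities listed in Theorem 1.

1. With the causal window $I=[t-T,t]$, for some $\theta\in(0,1)$,
$$\mathbb E\,d_2(\hat{\mathbf U}_t,\mathbf U_t)\le C(\epsilon+\mu+e^{-T})^\theta.$$
2. With the centered window $I=[t-T,t+T]$,
$$\mathbb E\,d_2(\hat{\mathbf U}_t,\mathbf U_t)\le C(\epsilon+\mu+e^{-cT}).$$

Neither bound contains the rate of change of $\mathbf U_t$, and both improve as the window grows.

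**Remark 3.** The exponent in part 1 cannot be one in general. Let $d\ge2$, $M\ge1$, and $S_1=S_2=E$ with $|E|>0$. We use the outer function from Szegő's prediction theorem, with modulus $1$ on $E$ and $\mu<1$ elsewhere. Its Taylor coefficients $g_s$ are real, and $g_0=\mu^{1-|E|}$. Extended by zero to $s<0$, they are within $\mu$ in $\ell^2$ of a sequence with spectrum in $E$ and norm at most one.

Fix the process $\varphi$, and let the only nonzero row of $\Theta_s$ be $g_{s-t}a^\top$. Draw $a$ independently and uniformly from the unit disc in the first two coordinates. Exact samples up to time $t$ reveal only $a^\top\varphi_t$ about $a$, so the sign of the orthogonal component remains uniformly random. By (1), every causal estimator has expected error at least $c\mu^{1-|E|}$ for some $a$.

### D. Sharpness of the threshold

The converse is a trace argument in the spirit of Landau's density theorem [16].

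**Theorem 3 (Converse).** Let $\beta=\beta(S)>1$.

1. Let $\varphi_1,\dots,\varphi_T$ be arbitrary. For at least $\frac{\beta-1}{\beta+1}T$ times $t\in[1,T]$, there is a sequence $\delta:\mathbb Z\to\mathbb R^d$ with profile $S$ such that
$$\|\delta\|_2=1,\qquad\delta_s^\top\varphi_s=0\ \ (1\le s\le T),\qquad\|\delta_t\|^2\ge\frac{\beta-1}{2d}.$$
2. If $\varphi$ is stationary and ergodic, then almost surely some nonzero $\delta\in\ell^2$ with profile $S$ satisfies $\delta_s^\top\varphi_s=0$ for all $s\in\mathbb Z$.

To interpret part 1, let $\Theta$ have profile $S$ and $\|\Theta\|_\infty<M$. Adding $(M-\|\Theta\|_\infty)\delta^\top$ to one row gives another member of $\mathcal M(S,M)$ that contains the same exact samples. By (1), the distance between the two subspaces at time $t$ is bounded below independently of $T$. For ARX models, the new coefficients define another ARX system with the same trajectory. This applies to every input, including inputs generated by feedback.

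Part 2 shows that the bound in Corollary 1 cannot be raised, even for a stable time-invariant plant with white Gaussian input and a doubly infinite record.

## V. Analytical case studies

### A. A rapidly varying recursive system

Consider
$$y_t=a_ty_{t-1}+b_tv_{t-1},\qquad\sup_t|a_t|<1,\qquad0<\inf_tb_t\le\sup_tb_t<\infty,$$
with white Gaussian input. For $L=1$, we have $\varphi_t=(v_{t-1},v_t,y_{t-1})$ and $\Theta_t=[\,b_t\ \ 0\ \ a_t\,]$. Condition (3) holds with $h=3$.

If $a$ and $b$ have spectra in $[-\Omega,\Omega]$, the corresponding profile has $\beta=2\Omega/\pi$. Tracking without drift bias is thus possible for $\Omega<\pi/2$, and finite records are ambiguous for $\Omega>\pi/2$. The critical period of the coefficients is four samples.

For example, $b_t=1$ and $a_t=\frac12\cos(1.5t)$ are admissible, and (1) gives $d_2(\mathbf U_0,\mathbf U_1)>0.2$. In the notation of [4], Assumption 4 there implies $\delta_t\le\underline\sigma/\sqrt{27}$. The definition of $\delta_t$ and singular value interlacing give $\delta_t\ge c_{\rm drift}\sqrt{d-1}\,\underline\sigma$. For $d=3$, that theory therefore requires a drift bound $c_{\rm drift}<0.14$, which excludes this sequence for every tuning.

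### B. Smooth variation

Let $\Theta_t=f(\nu t)$, where $f$ and all its derivatives are bounded. Suppose that Assumptions 1 and 2 hold uniformly in $\nu$, and take $S_i=[-\pi/(2d),\pi/(2d)]$.

Convolve $\Theta$ with a real kernel whose Fourier transform is smooth, is supported in $S_i$, and equals one near zero. This kernel reproduces polynomials, so Taylor's formula gives $\mu=O(\nu^j)$ for every $j$, with $M$ independent of $\nu$. By Theorem 2, the limiting expected causal error for exact data decays faster than every power of the speed $\nu$.

## VI. Conclusions

For subspaces that are graphs over fixed free variables, and under conditional small-ball excitation with exponential tails, bandwidth one is the threshold for identification from a single trajectory. Below it, models can be certified without assuming how the true system varies, and systems in the model class can be tracked without drift bias.

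Profiles with $\beta(S)=1$ are not decided here. The constants in our proofs can be very large, and the exponent $\theta$ can be small. Practical constants, a recursive implementation, and a version without fixed free variables remain open.

## Appendix

### Proof of Lemma 3

Part I constructs good regressors. Part II compares their determinant with that of the data. Part III passes from the determinant to the smallest eigenvalue.

**Part I.** We use multicoset sampling, as in [17]. By (4), there are disjoint sets $Z_i\subset\{0,\dots,q-1\}$, each consisting of $\#\mathcal A_i$ consecutive residues. Let $\psi_s^\star$ be the $i$-th coordinate vector if $s\bmod q\in Z_i$, and zero if the residue lies in none of these sets.

Consider the quadratic form on $\mathbb C^q$ given by
$$\mathcal Q_i(x)=\sum_{a\notin\mathcal A_i}|x_a|^2+\frac1q\sum_{r\in Z_i}\Big|\sum_{a=0}^{q-1}x_ae^{2\pi\mathrm iar/q}\Big|^2.$$
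If it vanishes, then $x$ is supported on $\mathcal A_i$ and solves a square homogeneous Vandermonde system with distinct nonzero nodes. Hence $\mathcal Q_i$ is positive definite.

For $0\le b<N/q$, the frequency with index $b+aN/q$ lies in $J_a$, so its weight is one when $a\notin\mathcal A_i$. Parseval's identity on each residue class gives
$$f^*Q(\psi^\star)f\ge\sum_i\sum_{b=0}^{N/q-1}\mathcal Q_i\big((\hat f_i(b+aN/q))_a\big)\ge c\|f\|_2^2.$$
Consequently, $\log\det Q(\psi^\star)\ge-CN$.

**Part II.** Let $\psi^{(t)}_s$ equal $\varphi_s$ for $s\le t$ and $\psi_s^\star$ for $s>t$. Fix $t\in I$ and put $B=I\cap[t-h+1,t]$. Let $Q_0$ be the matrix obtained from $Q(\psi^{(t)})$ by setting the regressors on $B$ to zero. Then $\Sigma=Q_0^{-1}$ is $\mathcal F_{t-h}$-measurable.

For $\psi=\psi^{(t)}$ or $\psi=\psi^{(t-1)}$, let $Af=(\psi_s^\top f_s)_{s\in B}$. We have
$$\det Q(\psi)=\det Q_0\,\det(I+A\Sigma A^*).$$
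Lemma 2 gives $A\Sigma A^*\succeq N^{-2h}\operatorname{diag}(\psi_s^\top\Sigma_{ss}\psi_s)$. Together with Hadamard's inequality, this yields
$$N^{-2h^2}\prod_{s\in B}(1+\psi_s^\top\Sigma_{ss}\psi_s)\le\det(I+A\Sigma A^*)\le\prod_{s\in B}(1+\psi_s^\top\Sigma_{ss}\psi_s).$$
The factors with $s\ne t$ are the same for both choices of $\psi$.

Let $\lambda$ be the largest eigenvalue of $\operatorname{Re}\Sigma_{tt}$, and let $a_t$ be a corresponding $\mathcal F_{t-h}$-measurable real unit eigenvector. Then
$$\frac{\det Q(\psi^{(t)})}{\det Q(\psi^{(t-1)})}\ge N^{-2h^2}\,\frac{1+\lambda(a_t^\top\varphi_t)^2}{1+\lambda}\ge N^{-2h^2}e^{-2X_t},\tag{9}$$
where $X_t=\max\{0,-\log|a_t^\top\varphi_t|\}$.

The variable $X_t$ is $\mathcal F_t$-measurable. Integrating the small-ball bound gives
$$\mathbb E[e^{\alpha X_t/2}\mid\mathcal F_{t-h}]\le1+\kappa.$$
Apply the tower property within each residue class modulo $h$, and Hölder's inequality across the classes. We obtain
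$$\mathbb E\exp\Big(\frac\alpha{2h}\sum_{t\in I}X_t\Big)\le(1+\kappa)^N.$$
Hence $\sum_tX_t\le CN$ with probability at least $1-e^{-N}$. Multiplying (9) over $t\in I$ and using Part I gives
$$\log\det Q(\varphi)\ge-CN\log N.\tag{10}$$
Moreover, $\max_{s\in I}\|\varphi_s\|\le\bar\sigma N$ with probability at least $1-2Ne^{-N}$. We work on both events from now on.

**Part III.** Now let $\Sigma=Q(\varphi)^{-1}$ and $m=\lceil\sqrt N\rceil$. For large $N$, we have $m\le N/q$.

Every eigenvalue of $\Sigma$ is at least $(1+\bar\sigma^2N^2)^{-1}$. By (10), the product of its $m$ largest eigenvalues is at most $e^{CN\log N}$. Its $m$-th largest eigenvalue is therefore at most $e^{C\sqrt N\log N}$.

Fix a coordinate $i$, put $b_s=(\Sigma_{ss})_{ii}$, and let $Y$ contain the $m$ times with the largest $b_s$. Apply Lemma 2 to vectors supported on $Y$ in coordinate $i$. The Courant–Fischer theorem shows that the $m$-th largest eigenvalue is at least $N^{-2m}\min_{s\in Y}b_s$. Thus
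$$b_s\le e^{C\sqrt N\log N}\qquad(s\notin Y).\tag{11}$$

We handle the remaining times by a Turán-type interpolation. Fix $p\in Y$, choose $a\notin\mathcal A_i$, and let $g$ be supported in coordinate $i$ with
$$g_{s,i}=\Big(\frac{\zeta_s}{\zeta_p}\Big)^{aN/q}\prod_{r\in Y\setminus\{p\}}\frac{\zeta_s-\zeta_r}{\zeta_p-\zeta_r}.$$
This sequence equals one at $p$, vanishes elsewhere on $Y$, and is bounded by $N^{m-1}$. Its frequencies lie in $J_a$, so $Wg=g$. Since $\Sigma\preceq W^{-1}$, we have $|g|_\Sigma\le\|g\|_2\le N^m$. The triangle inequality and (11) give
$$\sqrt{b_p}\le|g|_\Sigma+\sum_{s\notin Y}|g_{s,i}|\sqrt{b_s}\le e^{C\sqrt N\log N}.$$
Therefore $\operatorname{tr}\Sigma\le e^{C\sqrt N\log N}$, which proves the lemma. ∎

### Proof of Lemma 4

It suffices to consider one row $\delta$, regarded as a vector sequence, with $\|\delta\|_\infty=1$. Bounded values of $T$ are covered by increasing $C$.

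**Localization.** Let $x$ be a scalar sequence bounded by one, and let $\omega$ have distance at least $\rho$ from its spectrum. We claim that
$$\Big|\sum_{s\in I}e^{-s^2/N}x_se^{-\mathrm i\omega s}\Big|\le Ce^{-cN}\quad\text{whenever }I\supset\{s:|s|<N/2\}.\tag{12}$$
The terms outside $I$ contribute at most $Ce^{-N/4}$, so assume $I=\mathbb Z$. By Poisson summation, the Fourier transform of the Gaussian window is
$$\sqrt{\pi N}\sum_{j\in\mathbb Z}e^{-N(\vartheta+2\pi j)^2/4}.$$
Split it using a fixed smooth even cutoff that equals one on $|\vartheta|\le\rho/3$ and is supported in $|\vartheta|\le2\rho/3$. The central part contributes zero, by the definition of the spectrum. The remainder and its first two derivatives are $O(e^{-cN})$. Its Fourier coefficients thus have $\ell^1$ norm $O(e^{-cN})$, which proves (12).

**Proof of (5).** Translate time so that $t=0$. Let $N$ be the largest multiple of $q$ not exceeding $2T$. On $I=[-N/2+1,N/2]$, set $f_s=e^{-s^2/N}\delta_s$.

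The weights are exponentially small on $S_i^\rho$, and (12) bounds $\hat f_i$ elsewhere. Hence $f^*Wf\le Ce^{-cN}$. On the event in Lemma 3,
$$\|\delta_0\|^2\le\|f\|_2^2\le e^{C\sqrt N\log N}\big(Ce^{-cN}+N(1+\bar\sigma N)^2r_I(\delta)^2\big).$$
Since $\sqrt N\log N=o(N)$, this gives (5).

**Proof of (6).** Translate time so that $t=h$, and put $N=T-h$. The data window is then $[-N,0]$.

Let $a\in(0,1]$ and $b>0$ be decay constants for (5) and (12), respectively. Consider the annulus $1<|z|<e^a$. Let $\varpi>0$ be the minimum, over $|z|=e^{a/2}$, of the harmonic measure of an arc of length $2\pi/q$ on the unit circle. Set $N_0=\lceil\varpi bN/(2a)\rceil$.

Apply (5) with center $-s$ and half-width $s$, for every $N_0\le s\le N/2$. These inequalities hold together with probability at least $1-Ce^{-cN}$. If $r_{[-N,0]}(\delta)>e^{-C_1N}$, where $C_1$ is a sufficiently large constant, then (6) is trivial. Otherwise,
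$$\|\delta_{-s}\|\le Ce^{-as}\qquad(N_0\le s\le N/2).$$

For each coordinate $i$, define the Laurent polynomial
$$H(z)=\sum_{|s|\le N/2}e^{-s^2/N}\delta_{s,i}z^{-s}.$$
The preceding estimate gives $|H|\le CNe^{aN_0}$ on the closed annulus. By (4) and (12), we also have $|H|\le Ce^{-bN}$ on an arc of length $2\pi/q$ of the unit circle.

Since $\log|H|$ is subharmonic, it is at most the average of these logarithmic boundary bounds with respect to harmonic measure. This is the two-constant theorem [18]. On $|z|=e^{a/2}$, it gives
$$\log|H(z)|\le\log(CN)+aN_0-\varpi bN\le\log(CN)-\varpi bN/2.$$
Cauchy's estimate for the coefficient of $z^{-h}$ yields $|\delta_{h,i}|\le Ce^{-cN}$. ∎

### Proof of Theorem 1

Fix $t$ and an integer $j\ge\max\{2,h\}$. For a constant $C_2\ge1$, define
$$\mathcal C_j=\{\hat\Theta\in\mathcal M(S,M):r_{[t-j,t-h]}(\Theta-\hat\Theta)\le e^{-C_2j}\}.$$
This set is compact under pointwise convergence. If it is nonempty, let $\Theta^\circ$ be the entrywise maximum of $\hat\Theta_t$ over $\mathcal C_j$. Otherwise, set $\Theta^\circ=\Theta_t$.

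By compactness, the values of $(\varphi_{t-j},\dots,\varphi_{t-h})$ for which $\mathcal C_j\ne\emptyset$ form a closed set, on which these maxima are upper semicontinuous. Hence $\Theta^\circ$ is $\mathcal F_{t-h}$-measurable.

Apply (6) to differences of members of $\mathcal C_j$. For $C_2$ sufficiently large, there is $c_1\in(0,1]$ such that, with probability at least $1-Ce^{-cj}$,
$$\|\hat\Theta_t-\Theta^\circ\|\le Ce^{-c_1j}\quad\text{for all }\hat\Theta\in\mathcal C_j.\tag{13}$$
If $\Theta^\circ\ne\Theta_t$, apply Assumption 2 to the normalized longest row of $\Theta^\circ-\Theta_t$. With probability at least $1-\kappa e^{-\alpha c_1j/2}-2e^{-j}$,
$$\|\Theta^\circ-\Theta_t\|\le\sqrt n\,e^{c_1j/2}\|(\Theta^\circ-\Theta_t)\varphi_t\|,\qquad\|\varphi_t\|\le\bar\sigma j.\tag{14}$$

Suppose that $\hat\Theta\in\mathcal M(S,M)$ has $r_{[t-j,t]}(\Theta-\hat\Theta)\le e^{-C_2j}$. Then it belongs to $\mathcal C_j$. Its residual at time $t$ and (13) imply
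$$\|(\Theta^\circ-\Theta_t)\varphi_t\|\le Ce^{-c_1j}(1+\|\varphi_t\|).$$
Combining this with (13) and (14), we obtain a constant $c_2\in(0,1]$ and an event $\mathcal E_j$ of probability at least $1-Ce^{-c_2j}$ on which
$$r_{[t-j,t]}(\Theta-\hat\Theta)\le e^{-C_2j}\quad\Longrightarrow\quad\|\hat\Theta_t-\Theta_t\|\le Ce^{-c_2j}\tag{15}$$
for every $\hat\Theta\in\mathcal M(S,M)$.

Let $J\ge\max\{2,h\}$ be the least integer such that $\mathcal E_j$ holds for all $j\ge J$. A union bound gives $\mathbb P(J>j)\le Ce^{-c_2j}$, and hence $\mathbb Ee^{c_2J/2}\le C$.

For any $T$ and any model $\hat\Theta$, put
$$x=r_{[t-T,t]}(\Theta-\hat\Theta)+e^{-T},\qquad j=\lfloor C_2^{-1}\log(1/x)\rfloor\le T,\qquad\theta=\frac{c_2}{2C_2}.$$
If $j\ge J$, then (1) and (15) bound the chordal distance by $Cx^\theta$. If $j<J$, then $x>e^{-C_2J}$, and the distance is at most $\sqrt d\le\sqrt d\,e^{c_2J/2}x^\theta$. Inequality (2) now gives (7) with $K_t=Ce^{c_2J/2}$. ∎

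### Proof of Theorem 2

Translate time so that $t=0$. The sequence $F^\star=\chi\Theta^\star$ is feasible in Algorithm 1, and its cost (8) is at most $\|\chi\|_2^2(\mu+(1+M)\epsilon)^2$. The same bound holds for the minimizer $F$.

The coefficients $\chi\Theta$ and the samples $(\tilde\varphi_s,\chi_s\tilde\xi_s)$ satisfy Assumptions 1 and 2 with unchanged constants. Their subspace at time zero is $\mathbf U_0$. For these samples, the model $F\in\mathcal M(S^\rho,M\|\chi\|_2)$ has misfit at most $C(\epsilon+\mu)$. Part 1 follows from Theorem 1.

For part 2, put $\delta=F-F^\star$. This sequence has profile $S^\rho$ and satisfies $\|\delta\|_\infty\le C$. By (2), $r_I(\delta)\le C(\epsilon+\mu)$.

We use a multiplier argument of Beurling's type; see [19]. We may assume that $T$ is large. Set
$$m=\lfloor\rho T/(4e)\rfloor,\qquad\tau_s=\operatorname{sinc}(\rho s/4)^2\operatorname{sinc}(\rho s/(2m))^m.$$
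Then $\tau_0=1$, $|\tau_s|\le C(1+|s|)^{-2}$, and $|\tau_s|\le e^{-m}$ for $|s|>T/2$. The sequence $g=\tau\delta$ has profile $S^{2\rho}$, to which Lemma 4 applies.

For each $p\in\mathbb Z$, let $T_p$ be the least half-width for which the event of Lemma 4 holds at center $p$ with this profile, and the last coefficient in (5) is at most $1/2$. Uniformly in $p$, we have $\mathbb P(T_p>j)\le Ce^{-cj}$. Thus, except on an event of probability $Ce^{-cT}$, we have $T_p\le T/2$ for all $|p|\le T/2$.

Since $g_s\to0$ as $|s|\to\infty$, its norm attains a maximum at some time $p$. If $|p|>T/2$, then $\|\delta_0\|\le\|g_p\|\le Ce^{-cT}$. Otherwise, (5) gives
$$\|\delta_0\|\le\|g\|_\infty\le2e^{C\sqrt{T_p}\log T_p}\,r_{[p-T_p,p+T_p]}(g)\le K'r_I(\delta),$$
where
$$K'=C\sum_{p\in\mathbb Z}\frac{(1+T_p)^2e^{C\sqrt{T_p}\log T_p}}{(1+|p|)^2}.$$
Here we used $1+|p|\le(1+|s|)(1+|s-p|)$. The exponential tails of $T_p$ imply $\mathbb EK'\le C$.

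Finally, (1) gives $d_2(\hat{\mathbf U}_0,\mathbf U_0)\le\|\delta_0\|+\mu$. On the exceptional event, the distance is at most $\sqrt d$. Taking expectations proves part 2. ∎

### Proof of Theorem 3

Let $\mathcal H\subset\ell^2(\mathbb Z;\mathbb R^d)$ be the closed subspace of sequences with profile $S$. Each diagonal block of its orthogonal projection $P_{\mathcal H}$ has trace $\beta$.

For part 1, let $\mathcal N\subset\mathcal H$ be defined by the $T$ annihilation conditions. Its codimension in $\mathcal H$ is at most $T$. Therefore the numbers $p_t=\operatorname{tr}P_{\mathcal N}(t,t)$ satisfy
$$0\le p_t\le\beta,\qquad\sum_{t=1}^Tp_t\ge(\beta-1)T.$$
It follows that $p_t\ge(\beta-1)/2$ for at least $\frac{\beta-1}{\beta+1}T$ times. At each such time, $P_{\mathcal N}(t,t)$ has a unit eigenvector $a$ with eigenvalue $\lambda\ge(\beta-1)/(2d)$. Let $a\mathbf 1_t$ equal $a$ at time $t$ and zero elsewhere. Then $\delta=\lambda^{-1/2}P_{\mathcal N}(a\mathbf 1_t)$ has the required properties.

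For part 2, define the bounded operator
$$(Af)_s=\frac{\varphi_s^\top(P_{\mathcal H}f)_s}{1+\|\varphi_s\|},$$
and let $\mathcal N=\mathcal H\cap\ker A$. For $\lambda>0$, the operator $B=(AA^*+\lambda I)^{-1/2}A$ is a contraction. As $\lambda\downarrow0$, $B^*B$ converges strongly to $P_{\mathcal H}-P_{\mathcal N}$. By stationarity,
$$\mathbb E\operatorname{tr}(B^*B)(0,0)=\sum_s\mathbb E\|B(s,0)\|^2=\sum_s\mathbb E\|B(0,-s)\|^2\le1.$$
Hence $\mathbb E\operatorname{tr}P_{\mathcal N}(0,0)\ge\beta-1>0$. The event $\mathcal N\ne\{0\}$ is shift invariant and has positive probability. By ergodicity, it has probability one. ∎

## References

[1] J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor, "A note on persistency of excitation," *Systems Control Lett.*, 2005.

[2] B. Nortmann and T. Mylvaganam, "Data-driven control of linear time-varying systems," in *Proc. IEEE CDC*, 2020.

[3] C. Verhoek, R. Tóth, S. Haesaert, and A. Koch, "Fundamental lemma for data-driven analysis of linear parameter-varying systems," in *Proc. IEEE CDC*, 2021.

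[4] A. Sasfi, A. Padoan, I. Markovsky, and F. Dörfler, "GREAT: Grassmannian recursive algorithm for tracking and online system identification," *IEEE Trans. Autom. Control*, 2026; arXiv:2412.09052.

[5] S. Bharadwaj, B. Mishra, C. Mostajeran, A. Padoan, J. Coulson, and R. Banavar, "Min-max Grassmannian optimization for online subspace tracking," arXiv:2604.00825, 2026.

[6] D. Jin and J. Coulson, "Online subspace learning on flag manifolds for system identification," in *Proc. L4DC*, 2026.

[7] T. Kailath, "Measurements on time-variant communication channels," *IRE Trans. Inf. Theory*, 1962.

[8] P. A. Bello, "Measurement of random time-variant linear channels," *IEEE Trans. Inf. Theory*, 1969.

[9] W. Kozek and G. E. Pfander, "Identification of operators with bandlimited symbols," *SIAM J. Math. Anal.*, 2005.

[10] G. E. Pfander and D. F. Walnut, "Measurement of time-variant linear channels," *IEEE Trans. Inf. Theory*, 2006.

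[11] R. Heckel and H. Bölcskei, "Identification of sparse linear operators," *IEEE Trans. Inf. Theory*, 2013; arXiv:1209.5187.

[12] M. Niedźwiecki, *Identification of Time-Varying Processes*. Wiley, 2000.

[13] J. Lataire, R. Pintelon, D. Piga, and R. Tóth, "Continuous-time linear time-varying system identification with a frequency-domain kernel-based estimator," *IET Control Theory Appl.*, 2017.

[14] L. Guo, "Estimating time-varying parameters by the Kalman filter based algorithm: Stability and convergence," *IEEE Trans. Autom. Control*, 1990.

[15] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht, "Learning without mixing: Towards a sharp analysis of linear system identification," in *Proc. COLT*, 2018.

[16] H. J. Landau, "Necessary density conditions for sampling and interpolation of certain entire functions," *Acta Math.*, 1967.

[17] P. Feng and Y. Bresler, "Spectrum-blind minimum-rate sampling and reconstruction of multiband signals," in *Proc. IEEE ICASSP*, 1996.

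[18] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge Univ. Press, 1995.

[19] A. Olevskii and A. Ulanovskii, *Functions with Disconnected Spectrum: Sampling, Interpolation, Translates*. Amer. Math. Soc., 2016.
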